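\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{A Many-Player Secretary Game with Hidden Selections:\\ The Cost of History Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Ramsey's Stackelberg version of the secretary problem, players inspect the same sequence in turn and each sees only the objects left by his predecessors. With two players, the optimal response is history dependent, but a history independent response loses less than 2\% of its value. We study how much such simple strategies can achieve when there are $k$ players. We work in the limiting model with infinitely many objects, allow the players to agree on their strategies in advance, and measure performance by the probability that nobody selects the best object. With unrestricted strategies, the smallest possible value of this probability is $\exp(-k/e+O(\sqrt{k}))$. With time thresholds, which would be optimal if selections were visible, it is $\exp(-\pi\sqrt{k/3}+O(\ln k))$. This follows from an exact product formula. Remembering a fixed number of candidates, in the way proposed by Ramsey, leaves the exponent of order $\sqrt{k}$. When each player accepts candidates on at most $d\leq k/90$ time intervals, the optimal exponent is of order $\sqrt{dk}$. Finally, for some $\delta>0$ and all large $k$, every profile of history independent strategies fails with probability at least $\exp(-(1/e-\delta)k)$. Hence, the optimal rate cannot be attained without using the history.
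\end{abstract}

\noindent\textbf{Keywords:} secretary problem, Stackelberg game, history dependence, multiple stopping, lower bounds

\section{Introduction}\label{sec1}

A decision maker (DM) who is shown $N$ rankable objects in random order, and may keep one of them at the moment it appears, can obtain the best with a probability that tends to $e^{-1}$. Gilbert and Mosteller (1966) also treat a DM who has $k$ choices and wins if any of them is the best object. The optimal rule is described by thresholds $\ell_1>\dots>\ell_k$ on the proportion of objects seen. It accepts a relatively best object whenever more thresholds have been passed than choices have been made. The limiting probability of winning is $\ell_1+\dots+\ell_k$, where $\ell_1=e^{-1}$ and $\ell_2=e^{-3/2}$ (see Matsui and Ano 2016; Chan \textit{et al.} 2015). Grau Ribas and S\'anchez Gal\'an (2026) derive the corrections of order $1/N$ for fixed $k$.

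In game-theoretic versions, the choices belong to different players. Sakaguchi (1980) studies two-player games and Immorlica \textit{et al.} (2006) study competing employers. Karlin and Lei (2015) derive equilibria for ranked employers who observe a common stream. When everybody sees every object, $k$ players who use the thresholds $\ell_1,\dots,\ell_k$ reproduce the rule of Gilbert and Mosteller. In that case, nothing is lost by dividing the choices among players with very simple strategies.

Simple strategies have also been studied for a single DM. Presman and Sonin (1973) show that, when $N$ is random, the times at which a relatively best object should be accepted can form several intervals, known as islands. Rubin and Samuels (1977) allow the DM to store just one object. Gnedin and Carreira (2026) solve the full information best choice problem without memory. Memoryless rules also play a central role in the work on Robbins' problem (see Bruss 2005).

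The closest work to ours is Ramsey (2024), who introduces a hierarchy of players with hidden selections. Each player inspects the sequence after the objects chosen by his predecessors have been removed. Thus an object that is the best he has seen (a candidate) need not be the best to have appeared. Ramsey analyses the two-player game, in which the optimal response of Player 2 depends on the history. He bounds its asymptotic value from above by $0.199548$. He also shows that a history independent response earns at least $0.195684$, and that remembering three candidates earns at least $0.199217$. The game with more players is left open.

We ask how far strategies of these kinds can go when there are $k$ players. Our criterion is the probability $F$ that nobody selects the best object. Since $1-F$ is the sum of the expected rewards, a lower bound on $F$ for a class of strategies applies both to cooperating players and to any equilibrium of the game restricted to that class. The matching constructions assume cooperation. All the results concern the limiting model, in which $N\to\infty$ before $k$ grows. They are summarized in Table~\ref{tab1}.

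\begin{table}[h]
\centering
\caption{The largest attainable value of $\ln(1/F)$ for large $k$}\label{tab1}
\begin{tabular}{@{}lll@{}}
\toprule
Strategies available & Optimal value of $\ln(1/F)$ & Result\\
\midrule
Unrestricted & $k/e+O(\sqrt{k})$ & Proposition~\ref{prop1}\\
Time thresholds & $\pi\sqrt{k/3}+O(\ln k)$ & Theorem~\ref{thm1}\\
At most $d$ islands, $d\leq k/90$ & of order $\sqrt{dk}$ & Theorem~\ref{thm2}\\
Limited memory of a fixed type (Section~\ref{sec42}) & of order $\sqrt{k}$ & Theorem~\ref{thm3}\\
History independent & of order $k$, at most $(1/e-\delta)k$ & Theorem~\ref{thm4}\\
\bottomrule
\end{tabular}
\end{table}

Hiding the selections costs cooperating players nothing when their strategies are unrestricted. Restricting them to thresholds costs nothing when selections are visible. The two restrictions together raise the number of players needed to ensure $F\leq\varepsilon$ from about $e\ln(1/\varepsilon)$ to about $(3/\pi^2)\ln^2(1/\varepsilon)$.

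Some of the tools come from other areas. Once the product formula has been found, the minimization in Section~\ref{sec3} is of a kind familiar from rational approximation. Root-exponential rates there go back to Newman (1964), and the tapered spacing that we use for the thresholds is described by Trefethen \textit{et al.} (2021). Exponential tilting and the sprinkling of additional points are standard devices from large deviations and percolation, respectively.

Section~\ref{sec2} defines the model and treats unrestricted strategies. Section~\ref{sec3} derives the product formula and the optimal rate for thresholds. Islands and limited memory are the subject of Section~\ref{sec4}. Section~\ref{sec5} deals with arbitrary history independent strategies, and the proof of its theorem is completed in the appendix. Section~\ref{sec6} lists some open problems.

\section{The Model and Unrestricted Strategies}\label{sec2}

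We use the usual limiting form of the secretary problem (see Gianini and Samuels 1976). The objects are the points $(t,x)$ of a Poisson process of unit intensity on $(0,1]\times(0,\infty)$. Here $t$ is the time of appearance and $x$ is a score, with smaller scores being better. The relative rank of an object is its rank among all the objects that have appeared so far. An object of relative rank 1 is called a \emph{record}. We need three standard facts.
\begin{description}
\item[(P1)] For each $t$, the appearance times of the best, second best, \dots\ of the objects that appear before $t$ are independent and uniform on $(0,t)$.
\item[(P2)] For $r=1,2,\dots$, the times at which objects of relative rank $r$ appear form independent Poisson processes of intensity $dt/t$. This is a form of Ignatov's theorem (see Resnick 2008).
\item[(P3)] Given that the best object appears at time $t$, the times and ordering of the earlier objects have the same law as in (P1).
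\end{description}
Fact (P3) follows by applying (P1) to the whole sequence.

Player $j$, $1\leq j\leq k$, is shown the objects not accepted by Players $1,\dots,j-1$. He observes their times and can compare them with each other, but does not see their scores. He may accept one object, at the time it appears. We assume that each player rejects everything before some fixed positive time. Decisions depend only on the past, so we may equally suppose that each object is offered, when it appears, to Players $1,2,\dots$ until one of them accepts it. An object that nobody accepts is \emph{missed}, and $F$ is the probability that the best object is missed.

A \emph{candidate} for a player is an object that is better than all the earlier objects in his own sequence. A strategy is \emph{history independent} if it accepts the first candidate whose time lies in a fixed Borel set $A\subset(0,1]$, called the acceptance set. It has at most $d$ \emph{islands} if $A$ is a union of at most $d$ intervals. It is a \emph{threshold} strategy if $A=[t,1]$ for some $t$.

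Let $F_k^{\ast}$, $F_k^{H}$, $F_k^{(d)}$ and $F_k^{T}$ be the infimum of $F$ over, respectively, all strategies, history independent strategies, strategies with at most $d$ islands and threshold strategies. Our lower bounds are uniform over each class. By conditioning, they also hold when the profile is drawn from the class at random, independently of the sequence.

We first give a general way of bounding $F$ from below. Fix $L>0$ and introduce the clock $u=L+\ln t$, which maps $(e^{-L},1]$ onto $(0,L]$. On this clock, objects of each relative rank appear at rate 1. Let $\nu(u)$ be the number of records in $(0,u]$. For a positive step function $\lambda$ on $(0,L]$, let $Q_\lambda$ be the law under which records appear there at rate $\lambda(u)$, while the rest of (P2) is unchanged. Denote the corresponding expectation by $E_\lambda$ and set
\[
\Psi_\lambda(u)=\int_0^u\lambda(v)\,dv-\int_{(0,u]}\ln\lambda(v)\,d\nu(v).
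\]

\begin{lemma}\label{lem1}
Let $U$ be a stopping time for the relative ranks, with values in $(0,L]\cup\{\infty\}$. Suppose that, whenever $U<\infty$, a record appears at $U$ and is missed. Then
\[
F\geq e^{-L}E_\lambda\left[e^{\Psi_\lambda(U)};\,U<\infty\right].
\]
\end{lemma}

\begin{proof}
Given the history up to $U$, no further record appears with probability $e^{U-L}$. In this case the best object is missed. On the history up to $U$, the density of the original law with respect to $Q_\lambda$ is $\exp(\Psi_\lambda(U)-U)$.
\end{proof}

The following proposition reduces the unrestricted problem to that of Gilbert and Mosteller. It serves as our benchmark.

\begin{proposition}\label{prop1}
The value $F_k^{\ast}$ equals the smallest probability of failure for a single DM with $k$ choices, and
\[
e^{-k/e-5\sqrt{k}}\leq F_k^{\ast}\leq 2e^{-k/e}.
\]
The upper bound holds when Player $j$ accepts his $(k+1-j)$-th candidate after time $e^{-k/e}$.
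\end{proposition}

\begin{proof}
A single DM can simulate the $k$ players. Conversely, given a rule with $k$ choices, let Player $j$ run this rule on his own sequence and accept its $(k+1-j)$-th selection. By induction, his predecessors have removed only later selections of the rule. If the $(k+1-j)$-th selection exists in the original sequence, then Player $j$ sees that sequence unchanged up to this selection. Otherwise, nothing has been removed. Hence, the players make exactly the selections of the rule.

The strategies in the statement thus select the first $k$ records after time $e^{-k/e}$. The number $Z$ of records after this time is Poisson with mean $k/e$. Therefore,
\[
F\leq P(Z=0)+P(Z>k)\leq e^{-k/e}+e^{-k}E[e^Z]=2e^{-k/e}.
\]

For the lower bound, take $eL=k+3\sqrt{k}$ and $\lambda\equiv e$. Since $eL/(9k)\leq 4/9$, Kolmogorov's inequality shows that, with $Q_\lambda$-probability at least $5/9$, we have $|\nu(u)-eu|<3\sqrt{k}$ for all $u\leq L$. In this case $\nu(L)>k$, so some record is missed. At the first such record, $\Psi_\lambda(U)=eU-\nu(U)>-3\sqrt{k}$. Lemma~\ref{lem1} gives $F\geq\frac59e^{-L-3\sqrt{k}}\geq e^{-k/e-5\sqrt{k}}$.
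\end{proof}

\section{The Optimal Use of Time Thresholds}\label{sec3}

We start by finding a condition under which the players use up their choices before a given time $t$. Let $\mathcal T$ be a list of times $t>\tau_1\geq\dots\geq\tau_n\geq0$. A sequence of objects appearing before $t$ \emph{exhausts} $\mathcal T$ if, for each $i\leq n$, its $i$-th best object appears after $\tau_i$. Equivalently, for each $i\leq n$, its best $i$ objects all appear after $\tau_i$. By (P1), the original sequence before $t$ exhausts $\mathcal T$ with probability
\begin{equation}\label{prod}
\prod_{i=1}^n\left(1-\frac{\tau_i}{t}\right).
\end{equation}
The next lemma shows that this condition is passed down the hierarchy, whatever the order of the players.

\begin{lemma}\label{lem2}
Suppose that the objects shown to a history independent player before time $t$ exhaust $\mathcal T$. Suppose also that, for some $a\leq n$, his acceptance set either contains $(\tau_a,t)$ or is disjoint from it. Then the objects that he leaves before $t$ exhaust the list obtained from $\mathcal T$ by deleting $\tau_a$. If his acceptance set contains $(\tau_a,t)$, then he accepts an object before $t$.
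\end{lemma}

\begin{proof}
The best object shown to him before $t$ is a candidate and appears after $\tau_a$. This gives the final statement.

The $i$-th entry of the new list is $\tau_i$ for $i<a$ and $\tau_{i+1}$ for $i\geq a$. The best $i$ remaining objects are always among the previous best $i+1$, so they appear after $\tau_{i+1}$. This settles the case $i\geq a$.

Let $i<a$. There is nothing to prove unless the player accepts an object $y$ from among the best $i$. Then $y$ appears after $\tau_i\geq\tau_a$. Hence, the acceptance set contains $(\tau_a,t)$ and $y$ is the first candidate after $\tau_a$. The earliest of the best $i+1$ objects is a candidate and appears after $\tau_{i+1}\geq\tau_a$, so it must be $y$. The other $i$ of these objects appear after $y$, and thus after $\tau_i$.
\end{proof}

Call a boundary point of an acceptance set that lies in $(0,1)$ a \emph{switch}. A threshold strategy has at most one switch, and a strategy with $d$ islands has at most $2d$. Define
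\begin{equation}\label{Phi}
\Phi(t_1,\dots,t_n)=\int_0^1\prod_{i:\,t_i<t}\left(1-\frac{t_i}{t}\right)dt.
\end{equation}

\begin{proposition}\label{prop2}
\mbox{}
\begin{description}
\item[a)] Suppose that the players use history independent strategies with finitely many switches. Let $t_1,\dots,t_n$ be all these switches, listed with multiplicity. Then $F\geq\Phi(t_1,\dots,t_n)$.
\item[b)] If Player $j$ uses the threshold $t_j$ and $t_1\geq\dots\geq t_k$, then $F=\Phi(t_1,\dots,t_k)$.
\end{description}
In particular, given $k$ thresholds, it is optimal to assign the later ones to the players of higher priority.
\end{proposition}

\begin{proof}
Condition on the best object appearing at a time $t$ that is not a switch. Let $\mathcal T$ contain, for each player, his last switch before $t$, or $0$ if he has none. Suppose that the sequence before $t$ exhausts $\mathcal T$. Apply Lemma~\ref{lem2} to Players $1,\dots,k$ in turn, each time deleting the entry of the player concerned. It follows that every player whose acceptance set contains $t$ has stopped before $t$, so the best object is missed. By (P3) and (\ref{prod}), the probability of this is at least the integrand in (\ref{Phi}). This proves part a).

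For part b), it remains to show that if the best object is missed, then the sequence before $t$ exhausts the list $\tau_1\geq\tau_2\geq\dots$ of thresholds smaller than $t$. The owners of these thresholds must all have stopped before $t$. Each of them sees the whole sequence up to his own threshold, since his predecessors start no earlier. Hence, the owners of $\tau_1,\dots,\tau_i$ hold $i$ distinct objects, each better than everything that appeared before $\tau_i$. Thus the best $i$ objects before $t$ all appear after $\tau_i$.
\end{proof}

\begin{example}
For two players and $t_1\geq t_2$,
\[
\Phi(t_1,t_2)=1+t_1\ln t_1+t_2\ln t_2+t_2(1-t_1).
\]
This convex function is minimized when $\ln t_1=t_2-1$ and $\ln t_2=t_1-2$. This gives $t_1\approx0.455$, $t_2\approx0.213$ and $F_2^{T}\approx0.428$. For comparison, $F_2^{\ast}=1-e^{-1}-e^{-3/2}\approx0.409$, so thresholds lose little when $k=2$.
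\end{example}

To treat large $k$, define the decreasing function
\[
\varphi(u)=-\ln(1-e^{-u})=\sum_{r\geq1}\frac{e^{-ru}}{r},\qquad u>0.
\]
Termwise integration and the inequality $e^u\geq1+u$ give
\begin{equation}\label{phi}
\int_0^\infty\varphi(u)\,du=\frac{\pi^2}{6},\qquad\int_0^\infty u\varphi(u)\,du=\zeta(3),\qquad\varphi(u)\leq\ln\left(1+\frac1u\right).
\end{equation}

\begin{theorem}\label{thm1}
Let $\Lambda_n=\pi\sqrt{n/3}$. Any profile of history independent strategies with a total of $n\geq1$ switches satisfies $F\geq\Lambda_ne^{-\Lambda_n}$. Moreover, for every $k\geq1$,
\[
\pi\sqrt{k/3}\;e^{-\pi\sqrt{k/3}}\leq F_k^{T}\leq23k\,e^{-\pi\sqrt{k/3}}.
\]
\end{theorem}

\begin{proof}
Substituting $t=e^{-s}$ and $t_i=e^{-x_i}$ into (\ref{Phi}), we obtain
\[
\Phi=\int_0^\infty e^{-s-V(s)}ds,\qquad\mbox{where }V(s)=\sum_{i:\,x_i>s}\varphi(x_i-s).
\]
By (\ref{phi}), $\int_0^\infty V\leq n\pi^2/6=\Lambda_n^2/2$. Hence, the mean of $s+V(s)$ over $(0,\Lambda_n)$ is at most $\Lambda_n$. Jensen's inequality gives $\Phi\geq\Lambda_ne^{-\Lambda_n}$, and both lower bounds follow from Proposition~\ref{prop2}.

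For the upper bound, write $\Lambda=\Lambda_k$ and let $a(x)=6(\Lambda-x)/\pi^2$ on $[0,\Lambda]$. This function has integral $k$ and maximum $\alpha=2k/\Lambda$. Define $x_1<\dots<x_k=\Lambda$ by $\int_0^{x_j}a=j$, and give Player $j$ the threshold $e^{-x_j}$. Explicitly,
\[
t_j=\exp\left[-\frac{\pi}{\sqrt3}\left(\sqrt{k}-\sqrt{k-j}\right)\right].
\]

Fix $s\in(0,\Lambda)$ and let $i$ be the first index with $x_i>s$. For $i\leq j<k$, we have $\varphi(x_j-s)\geq\int_{x_j}^{x_{j+1}}\varphi(x-s)a(x)\,dx$. Thus
\begin{equation}\label{V}
V(s)\geq\int_s^\Lambda\varphi(x-s)a(x)\,dx-\int_s^{x_i}\varphi(x-s)a(x)\,dx.
\end{equation}
The first integral is at least
\[
\frac{6}{\pi^2}\int_0^\infty(\Lambda-s-u)\varphi(u)\,du=\Lambda-s-\frac{6\zeta(3)}{\pi^2}\geq\Lambda-s-0.731,
\]
since the integrand here is negative for $u>\Lambda-s$. On $(s,x_i)$, the function $a$ is bounded by $\alpha$ and has integral at most 1. As $\varphi$ is decreasing, the second integral in (\ref{V}) is at most
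\[
\alpha\int_0^{1/\alpha}\varphi(u)\,du\leq\int_0^1\ln\left(1+\frac{\alpha}{v}\right)dv\leq1+\ln(1+\alpha).
\]
Hence, $e^{-s-V(s)}\leq5.65(1+\alpha)e^{-\Lambda}$ on $(0,\Lambda)$. The range $s>\Lambda$ contributes $e^{-\Lambda}$ to $\Phi$. By Proposition~\ref{prop2}\,b),
\[
F\leq\left[1+5.65(\Lambda+2k)\right]e^{-\Lambda}\leq23k\,e^{-\Lambda}.\qedhere
\]
\end{proof}

\section{Islands and Limited Memory}\label{sec4}

The near-optimal responses of Ramsey (2024) go beyond thresholds in two ways. They accept candidates on more than one interval, and they count a limited number of candidates. We consider these features in turn.

\subsection{An upper bound based on alternating islands}\label{sec41}

A player who rejects candidates during some interval can use the objects seen there to raise his standard. In the following construction, two sets of players take turns at doing so.

\begin{theorem}\label{thm2}
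For $1\leq d\leq k/90$,
\[
e^{-\pi\sqrt{2dk/3}}\leq F_k^{(d)}\leq2^{\,1-\sqrt{dk}/19}.
\]
In addition, $F_k^{H}\leq2^{\,1-\lfloor k/90\rfloor}$ for $k\geq90$.
\end{theorem}

\begin{proof}
There are at most $2dk$ switches, so the lower bound follows from Theorem~\ref{thm1}.

Let $g=\lfloor\sqrt{k/(90d)}\rfloor\geq1$ and $n=gd$. Then $n\geq\sqrt{dk}/19$. Define the phases $I_i=(2^{-i},2^{1-i}]$ for $i\geq1$, so that $I_{i+1}$ immediately precedes $I_i$. Divide $I_1,\dots,I_n$ into $g$ groups of $d$ consecutive phases.

To each group assign $45n$ \emph{odd} players and $45n$ \emph{even} players. Their acceptance sets are the unions of the phases in the group with odd and even indices, respectively. Within a group, the odd players have priority. Between groups, priority goes to the group whose phases occur later in time. This uses $90dg^2\leq k$ players, and any others accept nothing.

Let $X_i$ be the smallest score in $I_{i+2}$. Let $Y_i$ be the smallest score in $I_{i+1}$ that exceeds $X_i$. Let $D_i$ be the number of objects in $I_i$ with scores below $Y_i$. We claim that at most $D_i$ objects are accepted in $I_i$. It suffices to show that a player who accepts an object in $I_i$ has seen the object with score $Y_i$.

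Groups of higher priority accept nothing until $I_i$ has ended, so only his own group matters. If $i$ is odd, then none of his predecessors accepts anything in $I_{i+1}$. If $i$ is even, then only the odd players could remove the object with score $Y_i$. However, those still searching have all seen the better object with score $X_i$, since it appeared in an even phase. Thus they do not regard the object with score $Y_i$ as a candidate. This proves the claim.

Given $Y_i$, the variable $D_i$ is Poisson with mean $|I_i|Y_i=4\xi+2\xi'$, where $\xi$ and $\xi'$ are independent standard exponential variables. Hence,
\[
E\left[(9/8)^{D_i}\right]=E\left[e^{\xi/2+\xi'/4}\right]=8/3.
\]
Variables $D_i$ whose indices are congruent modulo 3 depend on disjoint sets of phases, so they are independent. Let $D$ be the sum of the $D_i$ over one group. H\"older's inequality, applied to the three residue classes, gives $E[(9/8)^{D/3}]\leq(8/3)^{d/3}$. Since $d\leq n$,
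\[
P(D\geq45n)\leq\left[(8/9)^{15}(8/3)^{1/3}\right]^n\leq4^{-n}.
\]
If the best object appears in one of the $n$ phases and is missed, then the $45n$ players responsible for that phase have already stopped. Thus $D\geq45n$ for their group. It follows that $F\leq2^{-n}+g4^{-n}\leq2^{1-n}$. For the final statement, take $d=\lfloor k/90\rfloor$ and use $n\geq d$.
\end{proof}

Hence, history independent strategies can make $F$ exponentially small. By Theorem~\ref{thm1}, this requires at least a constant multiple of $k^2$ switches in total.

\subsection{A lower bound for limited memory}\label{sec42}

Say that a strategy is of \emph{type $(d,m)$} if there are $d$ fixed \emph{reference times} such that the accepted object is always among the player's first $m$ candidates after one of these times. Subject to this, the decision may depend on the history in any way.

Ramsey's strategy with a memory of $m$ candidates is of type $(3,m+1)$. Indeed, the object it accepts is the first candidate after its initial threshold, one of the first $m+1$ candidates after time $e^{-1}$, or the first candidate after the threshold used when the memory is full.

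\begin{theorem}\label{thm3}
There is an absolute constant $C$ such that, if each of the $k$ players uses a strategy of type $(d,m)$, then
\[
\ln(1/F)\leq30\sqrt{dmk}+Cm\ln^2(2dmk).
\]
\end{theorem}

\begin{proof}
Let $S=dk$, $M=mS$ and $L=15\sqrt{M}$. Condition on the best object appearing at time $t=e^{-s}$, where $0<s<L$ and $t$ is not a reference time. Define the \emph{age} of an earlier time $\tau$ to be $\ln(t/\tau)$. Let $\rho_s(v)$ be the number of reference times with ages in $(0,v)$, counted over all the players with multiplicity. Then
\begin{equation}\label{avg}
\int_0^L\rho_s(v)\,ds\leq Sv.
\end{equation}

For $q\geq0$, set $v_q=2^qL/(2S)$. Let \emph{stage} $q$ consist of the times with ages in $(v_q/2,v_q)$. Divide it into $2m$ \emph{boxes}, each covering a range of ages of length $w_q=v_q/(4m)$. Call an object in a box \emph{fresh} if it is better than every object that appears before the box. Let $G_s$ be the event that, for every $q$, each box of stage $q$ contains at least
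\[
n_q=\lfloor\rho_s(v_{q+1})/m\rfloor+1
\]
fresh objects. By (P1) and (P3), a given box does so with probability $(1-e^{-w_q})^{n_q}$. The number of fresh objects in a box is determined by the relative ranks of the objects in it. By (P2), these numbers are therefore independent, and
\begin{equation}\label{cost}
-\ln P(G_s)\leq2\sum_{q\geq0}\rho_s(v_{q+1})\varphi(w_q)+2m\sum_{q\geq0}\varphi(w_q).
\end{equation}

We claim that, on $G_s$, the sequence shown to each player contains at least $m$ candidates in every stage. Assume this for the predecessors of Player $j$. If one of them accepts an object in stage $q$, then the corresponding reference time has age less than $v_{q+1}$. Otherwise, his $m$ candidates in stage $q+1$ would lie between that time and the object. Thus at most $\rho_s(v_{q+1})<mn_q$ objects have been removed from stage $q$, and fewer than $m$ of its $2m$ boxes have lost all their fresh objects. In each other box, the first remaining fresh object is a candidate for Player $j$. This proves the claim.

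If also $\rho_s(v_0)=0$, then stage 0 separates $t$ from all the earlier reference times. In this case, the best object is missed on $G_s$.

It remains to average over $s$. Since $w_q\varphi(w_q)\leq2\int_{w_q/2}^{w_q}\varphi$, we have $\sum_qw_q\varphi(w_q)\leq\pi^2/3$. By (\ref{avg}), the first term on the right of (\ref{cost}) has mean at most
\[
\frac{16M}{L}\sum_{q\geq0}w_q\varphi(w_q)\leq\frac{53M}{L}
\]
over $s\in(0,L)$. Hence, this term is at most $212M/L$ outside a set of measure at most $L/4$. Again by (\ref{avg}), $\rho_s(v_0)=0$ outside a set of measure at most $L/2$. Both conditions thus hold on a set of measure at least $L/4>1$.

Finally, $w_0=15/(8\sqrt{M})$. There are $O(\ln2M)$ indices with $w_q<1$, and $\varphi(w_q)=O(\ln2M)$ for each of them by (\ref{phi}). The other values $\varphi(w_q)$ have a bounded sum. Integrating against the density $e^{-s}\geq e^{-L}$, we obtain
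\[
\ln(1/F)\leq L+\frac{212M}{L}+Cm\ln^2(2M)\leq30\sqrt{M}+Cm\ln^2(2M).\qedhere
\]
\end{proof}

Thresholds are of type $(1,1)$. Thus, for fixed $d$ and $m$, the optimal value of $\ln(1/F)$ is of order exactly $\sqrt{k}$. For fixed $d$, an exponentially small value of $F$ requires $m$ to be at least a constant multiple of $k/\ln^2k$. This is nearly sharp, since the strategies in Proposition~\ref{prop1} are of type $(1,k)$.

\section{Asymptotics of General History Independent Strategies}\label{sec5}

We now allow arbitrary Borel acceptance sets. The bound in Theorem~\ref{thm1} is then of no use, and Theorem~\ref{thm2} shows that the decay can be exponential. Nevertheless, the optimal rate cannot be reached.

\begin{theorem}\label{thm4}
There is a constant $\delta>0$ such that $F_k^{H}\geq e^{-(1/e-\delta)k}$ for all sufficiently large $k$. Consequently, $F_k^{H}/F_k^{\ast}\geq e^{\delta k}/2$ for such $k$.
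\end{theorem}

The proof, given in the appendix, examines the players who are willing to accept a candidate at a given time. If they are often far apart in the hierarchy, then those at the back do not see the records taken by those at the front, and they waste their choices on objects of relative rank 2. If they are often close together, then a few additional records use them all up.

To make the second alternative precise, we need a process that is monotone in the set of records. We use the clock $u$ of Section~\ref{sec2} and write $A_j$ for the acceptance set of Player $j$ on this clock. Given a finite set $\omega\subset(0,L]$, go through its points in increasing order. Let $W_\omega(u)$ be the set of players $j$ with $u\in A_j$ who have not been allocated a point before $u$. A point $u\in\omega$ is \emph{allocated} to the first player in $W_\omega(u)$. If this set is empty, then the point is \emph{unallocated}.

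\begin{lemma}\label{lem3}
\mbox{}
\begin{description}
\item[a)] If $\omega\subset\omega'$, then $W_{\omega'}(u)\subset W_\omega(u)$ for every $u$.
\item[b)] Let $\omega$ be the set of record times in $(0,L]$. A player who is allocated the point $u$ has stopped by time $u$ in the actual game. A record whose time is unallocated is missed.
\end{description}
\end{lemma}

\begin{proof}
Both parts follow by induction on the points of $\omega$. Suppose that $u$ is allocated to Player $j$ under $\omega$. Then every $i<j$ with $u\in A_i$ has been allocated an earlier point.

For part a), the induction hypothesis shows that the same is true of these players under $\omega'$. Hence, under $\omega'$, Player $j$ is allocated either $u$ or an earlier point.

For part b), the induction hypothesis shows that these players have stopped before $u$. Hence, Player $j$ either has already stopped or accepts the record at $u$. If $u$ is unallocated, then every player $i$ with $u\in A_i$ has stopped before $u$.
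\end{proof}

\section{Conclusion}\label{sec6}

The strategies that approximate the optimal response so well in Ramsey's two-player game cannot approximate the smallest probability of failure in a long hierarchy. Thresholds give the exponent $\pi\sqrt{k/3}$ in place of $k/e$. A fixed number of islands, or a fixed memory of the type considered in Section~\ref{sec42}, changes this exponent by at most a constant factor. Even arbitrary acceptance sets lose an exponential factor compared to players who count candidates.

Several questions remain. We have shown only that the exponential rate of $F_k^{H}$ lies between $(\ln2)/90$ and $1/e-\delta$. The value of $\delta$ produced by the proof is tiny, and neither constant has been optimized. For thresholds, the two bounds in Theorem~\ref{thm1} differ by a factor of order $\sqrt{k}$, and a closer study of (\ref{Phi}) might remove this gap. We do not know the optimal exponent for strategies of type $(1,m)$ when $m$ grows like a power of $k$ with exponent less than one. Finally, our results concern the total reward that a class of strategies can achieve. They do not determine the equilibrium of the unrestricted game.

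\appendix
\section{Proof of Theorem~\ref{thm4}}\label{app}

Let $B$ be a multiple of 4 and set $\eta=1/(300B)$ and $\theta=\sqrt{\eta/2}$. Since $\theta$ is of order $B^{-1/2}$, we can fix $B$ so large that
\begin{equation}\label{B}
\frac{\theta}{16}\geq\frac{9}{B}\left[2+\ln(6B^2)\right].
\end{equation}
In particular, $9/B\leq\theta/2$. Also, $\eta/4\leq\theta\leq1/2$.

Let $T$ be the smallest multiple of $B$ with $k\leq(2e+\eta/2)T$. Set $L=2T$ and $h=T/B$, and measure all times on the clock $u=L+\ln t$. We will show that, for large $k$ and any acceptance sets,
\begin{equation}\label{goal}
F\geq\tfrac14\exp\left(-2T-4T^{2/3}\right).
\end{equation}
As $2T=k/(e+\eta/4)+O(1)$, this proves the first statement of the theorem for any $\delta<1/e-1/(e+\eta/4)$. The second then follows from Proposition~\ref{prop1}.

\medskip\noindent\textbf{Step 1: The change of measure.} Let $f(x)=x(1-\ln x)$. Since $f(e)=0$, $f'(e)=-1$ and $f''(x)=-1/x$,
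\begin{equation}\label{f}
f(e+y)\geq-y-y^2/4\qquad\mbox{for }|y|\leq1/2.
\end{equation}
Let $\lambda$ equal $\lambda_1=e-\theta$ on $(0,T]$ and $\lambda_2=e+\theta-\eta/4$ on $(T,2T]$. Write $Q=Q_\lambda$. By (\ref{f}), $f(\lambda_1)\geq0$ and $f(\lambda_1)+f(\lambda_2)\geq\eta/4-\theta^2/2=0$. Hence,
\begin{equation}\label{mean}
\int_0^uf(\lambda(v))\,dv\geq0\quad\mbox{for }0\leq u\leq2T,\qquad\int_0^{2T}\lambda(v)\,dv=(2e-\eta/4)T.
\end{equation}

\medskip\noindent\textbf{Step 2: Wasted choices.} Since $k\leq6T$, we can divide the players into at most $B$ blocks, each consisting of at most $6h$ consecutive players. Divide $(0,T]$ into the windows $(i-1,i]$, $1\leq i\leq T$. For $u$ in window $i$, let $R(u)$ be the set of players $j$ with $u\in A_j$ who have not stopped by time $i-1$.

Call $u$ \emph{narrow} if $R(u)$ is contained in one block, which includes the case $R(u)=\emptyset$. Otherwise, call $u$ \emph{wide}. Call a window wide if its wide times have measure at least $1/2$. This is determined by the history at the start of the window.

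Consider a wide window $i$. Let $\Gamma_b$ be the set of its wide times $u$ for which the first player in $R(u)$ belongs to block $b$. Let $\mathcal E_i$ be the event that the window contains exactly one record, at some time $u$, and exactly one object of relative rank 2, at some time $u'>u$, where $u$ and $u'$ lie in the same set $\Gamma_b$. By the Cauchy--Schwarz inequality, the conditional $Q$-probability of $\mathcal E_i$ given the history at time $i-1$ satisfies
\[
p_i=\lambda_1e^{-\lambda_1-1}\sum_b\frac{|\Gamma_b|^2}{2}\geq\frac{e^{-e}}{8B}\geq\frac{1}{125B}.
\]

On $\mathcal E_i$, some object in the window that is not a record is accepted. To see this, suppose otherwise. Then the record at $u$ is accepted by the first player in $R(u)$, who is in block $b$. The last player in $R(u')$ is in a later block, so he does not see this record and is still searching at $u'$. The record at $u$ is the only earlier object better than the one at $u'$. Thus the object at $u'$ is a candidate for him and he accepts it, a contradiction.

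For a window that is not wide, set $\mathcal E_i=\emptyset$ and $p_i=0$. Let $G$ be the event that
\[
\sup_{0\leq u\leq2T}\left|\nu(u)-\int_0^u\lambda(v)\,dv\right|\leq T^{2/3}\qquad\mbox{and}\qquad\sum_{i=1}^T\left(\mathbf 1_{\mathcal E_i}-p_i\right)\geq-T^{2/3}.
\]
Both conditions concern $Q$-martingales of variance at most $2eT$. By Kolmogorov's inequality, $Q(G)\geq3/4$ for large $k$, uniformly in the acceptance sets.

\medskip\noindent\textbf{Step 3: The case in which a record is often missed.} On $G$, it follows from (\ref{mean}) that $\Psi_\lambda(u)\geq-4T^{2/3}$ for all $u\in(0,2T]$. Suppose that, with $Q$-probability at least $1/4$, the event $G$ occurs and some record in $(0,2T]$ is missed. Applying Lemma~\ref{lem1} to the first such record gives (\ref{goal}).

We may therefore assume that $Q(G')\geq1/2$, where $G'$ is the event that $G$ occurs and no record in $(0,2T]$ is missed.

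\medskip\noindent\textbf{Step 4: Times that depend on few players.} In this step we fix an outcome in $G'$ and let $\omega$ be its set of record times in $(0,T]$. Let $J$ be the number of players who, by time $T$, accept something other than a record in $(0,T]$. This includes any players who stop before time 0. All the records in $(0,2T]$ are accepted, so by (\ref{mean}), for large $k$,
\[
J\leq k-\nu(2T)\leq\tfrac34\eta T+T^{2/3}\leq\eta T=\frac{h}{300}.
\]
If there were at least $T/2$ wide windows, then Step 2 would give $J\geq h/250-T^{2/3}$. This is impossible for large $k$. Hence, at least $T/4$ of the windows in $(T/4,T]$ are not wide, and the narrow times in $(T/4,T]$ have measure at least $T/8$.

Divide $(T/4,T]$ into $3B/4$ intervals of length $h$. By the pigeonhole principle, there are such an interval $(z,z+h]$ and a block $K$ for which
\[
\Delta=\{u\in(z,z+h]:R(u)\subset K\}\qquad\mbox{satisfies}\qquad|\Delta|\geq\frac{T}{6B^2}.
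\]
Let $K'$ be the set of players who have stopped by time $z+h$, but have not been allocated a point of $\omega$ by time $z$. At most $\nu(z+h)+J$ players have stopped by time $z+h$. By Lemma~\ref{lem3}\,b), every point of $\omega$ is allocated, and the $\nu(z)$ players who have been allocated a point by time $z$ have all stopped. Hence, for large $k$,
\[
|K|+|K'|\leq6h+\nu(z+h)-\nu(z)+J\leq6h+eh+2T^{2/3}+\frac{h}{300}<9h.
\]

Let $u\in\Delta$ and $j\in W_\omega(u)$. If Player $j$ is still searching at the start of the window containing $u$, then $j\in R(u)\subset K$. Otherwise, $j\in K'$. Thus $W_\omega(u)\subset K\cup K'$ for all $u\in\Delta$.

Now add any $n=9h$ distinct new points of $\Delta$ to $\omega$. By Lemma~\ref{lem3}\,a), the new points can be allocated only to players in $K\cup K'$. It follows that at least one of them is unallocated.

\medskip\noindent\textbf{Step 5: Adding records.} Let $\mu=\lambda_1+9/B$. Under $Q_\mu$, the record times in $(0,T]$ have the same law as the union of the record times under $Q$ and an independent Poisson process of rate $9/B=n/T$. Given an outcome in $G'$, the second process consists of exactly $n$ points, all in $\Delta$, with probability
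\[
\frac{e^{-n}}{n!}\left(\frac{n|\Delta|}{T}\right)^n\geq(6eB^2)^{-n}.
\]
Let $H$ be the event that some record time in $(T/4,T]$ is unallocated and that $\nu(u)\leq\mu u+n+T^{2/3}$ for all $u\in(0,T]$. This event depends only on the record times in $(0,T]$. By Step 4,
\[
Q_\mu(H)\geq\tfrac12(6eB^2)^{-n}.
\]

Let $U$ be the first unallocated record time in $(T/4,T]$, or $\infty$ if there is none. This is a stopping time and, by Lemma~\ref{lem3}\,b), the record at $U$ is missed. Since $e-\theta\leq\mu\leq e-\theta/2$, we have $0<\ln\mu<1$, and (\ref{f}) gives $f(\mu)\geq\theta/4$. Therefore, on $H$,
\[
\Psi_\mu(U)=\mu U-\nu(U)\ln\mu\geq f(\mu)U-n-T^{2/3}\geq\frac{\theta T}{16}-n-T^{2/3}.
\]
Lemma~\ref{lem1} and (\ref{B}) now give
\[
F\geq\frac12\exp\left(-2T+\frac{\theta T}{16}-\frac{9T}{B}\left[2+\ln(6B^2)\right]-T^{2/3}\right)\geq\frac12\exp\left(-2T-T^{2/3}\right).
\]
This proves (\ref{goal}) in the remaining case. \qed

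\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bruss FT (2005) What is known about Robbins' problem? J Appl Probab 42:108--120.
\item Chan T-HH, Chen F, Jiang SH-C (2015) Revealing optimal thresholds for generalized secretary problem via continuous LP: impacts on online $K$-item auction and bipartite $K$-matching with random arrival order. Proc 26th ACM-SIAM Symposium on Discrete Algorithms, 1169--1188.
\item Gianini J, Samuels SM (1976) The infinite secretary problem. Ann Probab 4:418--432.
\item Gilbert JP, Mosteller F (1966) Recognizing the maximum of a sequence. J Amer Statist Assoc 61:35--73.
\item Gnedin A, Carreira MCS (2026) The memoryless best-choice problem. arXiv:2607.16145.
\item Grau Ribas JM, S\'anchez Gal\'an R (2026) Second-order threshold and value asymptotics in multiple-stopping secretary problems. arXiv:2611.19541.
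\item Immorlica N, Kleinberg R, Mahdian M (2006) Secretary problems with competing employers. Internet and Network Economics (WINE 2006), 389--400.
\item Karlin A, Lei E (2015) On a competitive secretary problem. Proc AAAI Conference on Artificial Intelligence 29.
\item Matsui T, Ano K (2016) Lower bounds for Bruss' odds problem with multiple stoppings. Math Oper Res 41:700--714.
\item Newman DJ (1964) Rational approximation to $|x|$. Michigan Math J 11:11--14.
\item Presman EL, Sonin IM (1973) The best choice problem for a random number of objects. Theory Probab Appl 17:657--668.
\item Ramsey DM (2024) A Stackelberg game based on the secretary problem: optimal response is history dependent. arXiv:2409.04153.
\item Resnick SI (2008) Extreme Values, Regular Variation and Point Processes. Springer, New York.
\item Rubin H, Samuels SM (1977) The finite-memory secretary problem. Ann Probab 5:627--635.
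\item Sakaguchi M (1980) Non-zero-sum games related to the secretary problem. J Oper Res Soc Japan 23:287--293.
\item Trefethen LN, Nakatsukasa Y, Weideman JAC (2021) Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. Numer Math 147:227--254.
\end{list}

\end{document}
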